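# Horizon-free Regret Bounds for Reinforcement Learning with Corrupted Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In episodic reinforcement learning with total reward at most one per episode, the regret need only depend logarithmically on the horizon $H$. It has been unclear whether this remains true when an adversary fabricates entire episodes, since one such episode contains $H$ false transitions. We show that it does. Our adversary sees each trajectory before the learner and may replace $C$ of the $K$ trajectories. For $d$-dimensional linear mixture MDPs we give an efficient algorithm with regret $\widetilde O(d\sqrt K+dC)$, the optimal rate for linear bandits with $C$ corrupted rounds. For tabular MDPs with $S$ states and $A$ actions we obtain $\widetilde O(\sqrt{SAK}+SAC+S^2A)$. Only logarithmic factors are hidden, and every term except $S^2A$ has a matching lower bound.

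## 1 Introduction

A basic question in reinforcement learning (RL) is whether long episodes make learning harder once the total reward is normalized (Jiang and Agarwal, 2018). For clean data, they essentially do not. One can achieve regret $\widetilde O(\sqrt{SAK}+S^2A)$ in tabular MDPs (Zhang, Ji and Du, 2021) and $\widetilde O(d\sqrt K+d^2)$ in linear mixture MDPs (Zhou and Gu, 2022). Such bounds, in which $H$ appears only inside logarithms, are called *horizon-free*.

We ask the same question when some episodes are corrupted, a setting introduced by Lykouris et al. (2021). An episode often comes from a single user or device, and if that source is malicious then nothing in the episode can be trusted. The learner cannot protect herself by keeping only a few transitions per episode, because evaluating a policy that repeats an action $H$ times may require order $H$ samples of that action.

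Regret additive in the amount of corruption is known for tabular MDPs and under function approximation (Wei et al., 2022; Ye et al., 2023, 2024), with bounds polynomial in $H$. The closest result is that of Wu et al. (2021), whose tabular bound has the same form as ours. Their abstract speaks of corrupted episodes. As we understand their algorithm, however, it pools the $N$ transitions of a state-action pair and widens the confidence interval by order $C/N$, which accounts for $C$ false *transitions*. For $C$ fully corrupted episodes this gives a term $SAHC$. For linear mixture MDPs we know of no horizon-free bound with an additive corruption term.

We prove that, up to logarithms, a corrupted episode costs no more than a corrupted round of the corresponding bandit problem. The price is $d$ in linear mixture MDPs and $SA$ in tabular MDPs, and both are optimal.

Both proofs use the fact that the noise in an honest episode has total variance $\widetilde O(1)$, however long the episode is. Our first algorithm weights each transition by the uncertainty *accumulated so far in its episode*, capped at a constant and divided by the transition's own uncertainty. An honest episode then moves the regression estimate about as much as one bandit sample would, and a simple test enforces the same limit on dishonest episodes. The algorithm estimates no variances, so even for $C=0$ it gives a short new proof of the horizon-free rate. Our second algorithm gets the sharper tabular rate by combining a trimmed mean with an upper quantile of block averages.

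### 1.1 Related work

Wang et al. (2020) gave the first horizon-free sample complexity bound. For clean tabular MDPs even the logarithms of $H$ can be removed (Zhang, Ji and Du, 2022; Zhou et al., 2026). For linear mixture MDPs, the horizon-free algorithms of Zhang, Yang, Ji and Du (2021), Zhou and Gu (2022) and Zhao et al. (2023) add variance-aware confidence sets to the value-targeted regression of Ayoub et al. (2020).

He et al. (2022) obtained $\widetilde O(d\sqrt K+dC)$ for linear bandits by down-weighting uncertain samples. Our weights reduce to theirs when $H=1$. Cutting a trajectory when an accumulated quantity crosses a threshold, or at the first under-sampled pair, is a device used by Cohen et al. (2020) for stochastic shortest path. Our vector concentration bound uses the argument of Dani et al. (2008).

The tabular estimation problem is related to learning from untrusted batches (Qiao and Valiant, 2018). We use trimmed means (see Lugosi and Mendelson, 2021), caps on batch sizes as in Chen et al. (2023), and optimism through anti-concentration of batch means as in Cassel et al. (2025). The idea of proving optimism by monotonicity is due to Zhang, Ji and Du (2021).

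## 2 Preliminaries and Main Results

An MDP has $S$ states, $A$ actions, a horizon $H$ and an initial state $s_{\rm init}$. Playing the pair $z=(s,a)$ produces an *outcome* $(r,s')$, consisting of a reward in $[0,1]$ and a next state. The outcome is drawn from an unknown law $P_z$ that is the same at every step. For a function $f$ of the outcome, $P_zf$ and $\sigma_z(f)$ denote its mean and standard deviation.

**Assumption 1.** From every state and under every policy, the rewards of $H$ consecutive steps sum to at most 1 almost surely.

Let $V_h^\pi$ be the value function of policy $\pi$ at step $h$. The optimal values lie in $[0,1]$ and satisfy $V^\star_{H+1}=0$ and
$$V_h^\star(s)=\max_aP_{s,a}f_h^\star,\qquad\text{where }f_h^\star(r,s')=r+V^\star_{h+1}(s').$$

**Definition 1 (Linear mixture MDP).** The reward is a known function $r(z)$, and $P(s'\mid z)=\langle\phi(s'\mid z),\theta^\star\rangle$ for known features in $\mathbb R^d$. We have $\|\theta^\star\|_2\le B$ for a known $B\ge1$. For every $[0,1]$-valued $V$, the vector $\phi_V(z)=\sum_{s'}\phi(s'\mid z)V(s')$ has Euclidean norm at most 1.

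**Learning formulation.** In episode $k=1,\dots,K$ the learner picks a deterministic policy $\pi_k$, and a *nominal* trajectory is drawn by running $\pi_k$ in the MDP. The adversary knows the model and the history, and sees $\pi_k$ and the whole nominal trajectory. He either passes it on, or *corrupts* the episode by substituting any sequence of $H$ steps with rewards in $[0,1]$. The learner sees only the resulting *observed* trajectory. Her regret after $m$ episodes is
$$R_m=\sum_{k=1}^m\bigl(V_1^\star(s_{\rm init})-V_1^{\pi_k}(s_{\rm init})\bigr).$$

This includes adversaries who intervene during an episode: draw the nominal trajectory in advance and follow it until the first intervention.

The learner is given an integer budget $C$. We call $m\le K$ *admissible* if at most $C$ of the first $m$ episodes are corrupted. We write $\mathbb E_k$ for expectation given everything before the nominal trajectory of episode $k$.

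### 2.1 Summary of our results

Fix $\delta\in(0,1)$ and let $L=\lceil10\log\Lambda\rceil$. Here $\Lambda=4KHB/\delta$ in the linear mixture case and $\Lambda=4SAKH/\delta$ in the tabular case.

**Known corruption level.**

**Theorem 2.1.** In a linear mixture MDP, with probability at least $1-\delta$, Algorithm 1 satisfies for every admissible $m$
$$R_m=O\bigl(d\sqrt m\,L^2+d(C+\sqrt d)L^{5/2}\bigr).$$

If $K\ge d$ then $d^{3/2}\le d\sqrt K$, and otherwise $R_K\le K<d$. Hence $R_K=\widetilde O(d\sqrt K+dC)$ whenever the adversary respects the budget.

**Theorem 2.2.** In a tabular MDP, with probability at least $1-\delta$, Algorithm 2 satisfies for every admissible $m$
$$R_m=O\bigl(\sqrt{SAm}\,L^2+SA(C+S)L^4\bigr).$$

In each episode, Algorithm 1 performs one backward induction using evaluations of $\phi_V$, and one ridge regression update. Algorithm 2 runs in time polynomial in $S,A,H,K$.

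**Unknown corruption level.** Against our adversary, such bounds require knowledge of $C$ even in bandits (Bogunovic et al., 2021; He et al., 2022). This is not so if the adversary must commit first, as in Lykouris et al. (2021).

**Corollary 2.3.** Suppose the adversary decides whether to corrupt each episode before the learner randomizes in that episode. Then, without knowing the number $C$ of corrupted episodes, the learner can guarantee with probability at least $1-\delta$ regret $\widetilde O(d\sqrt K+dC)$ in linear mixture MDPs and $\widetilde O(\sqrt{SAK}+SAC+S^2A)$ in tabular MDPs.

**Lower bound.** With clean data, $\Omega(d\sqrt K)$ is necessary once $K$ is of order at least $d^2$ (Zhou and Gu, 2022). Embedding a bandit in the tree of Appendix B shows that $\Omega(\sqrt{SAK})$ is necessary for $K\ge SA$ (Auer et al., 2002). The corruption terms are necessary by an argument of the kind used by Bogunovic et al. (2021) and Wu et al. (2021), which we include for completeness.

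**Theorem 2.4.** Let $C\ge1$. For every learner there are an instance and an adversary corrupting at most $C$ episodes such that:

1. $\mathbb E R_K\ge\min\{K,dC\}/48$ for linear mixture MDPs with $d\ge5$, $H\ge2$, $B=2$;
2. $\mathbb E R_K\ge\min\{K,SAC\}/48$ for tabular MDPs with $S\ge4$, $A\ge2$, $H\ge\log_2S$.

Thus Theorem 2.1 is optimal up to logarithms, and so is Theorem 2.2 when $C\ge S$ or $K\ge S^3A$. We do not claim that the coefficient of $C$ is optimal for the weaker adversary of Corollary 2.3.

## 3 Regression-based Confidence Bounds

Algorithm 1 plans optimistically with an ellipsoidal confidence set. Its new parts are the weights in step 3 and the stopping rule in step 4.

**Algorithm 1: Regression weighted by accumulated uncertainty**

Set $\alpha=\min\{1,\sqrt d/C\}$ (so $\alpha=1$ if $C=0$), $\beta=100\sqrt dL^{3/2}$, $\Sigma_1=I/B^2$ and $\psi_1=0$. For $k=1,\dots,K$:

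1. Let $\theta_k=\Sigma_k^{-1}\psi_k$ and $\|x\|_k=(x^\top\Sigma_k^{-1}x)^{1/2}$.
2. Set $V_{H+1}=0$. For $h=H,\dots,1$, let $Q_h(z)$ be
$$r(z)+\langle\phi_{V_{h+1}}(z),\theta_k\rangle+\beta\|\phi_{V_{h+1}}(z)\|_k$$
clipped to $[0,1]$, and let $V_h(s)=\max_aQ_h(s,a)$. Play the greedy policy.
3. Along the observed trajectory, compute $x_h=\phi_{V_{h+1}}(s_h,a_h)$, $y_h=V_{h+1}(s_{h+1})$ and
$$u_h=\|x_h\|_k,\qquad \bar u_h=u_1+\dots+u_h,\qquad w_h=\frac{\min\{\bar u_h,\alpha\}}{u_h},$$
with $w_h=0$ if $u_h=0$.
4. Let $\tau$ be the first $h$ such that
$$\beta\bar u_h>1\qquad\text{or}\qquad\Bigl\|\sum_{j\le h}w_jx_j\bigl(y_j-\langle x_j,\theta_k\rangle\bigr)\Bigr\|_k>31\alpha L,$$
and let $\tau=H$ if there is none.
5. Set $\Sigma_{k+1}=\Sigma_k+\sum_{h\le\tau}w_hx_hx_h^\top$ and $\psi_{k+1}=\psi_k+\sum_{h\le\tau}w_hx_hy_h$.

### 3.1 Analysis

Let $t_k$ be the value of $\bar u_\tau$ on the observed trajectory of episode $k$. Consider an honest episode with $t_k\le\alpha$. It adds order $t_k^2$ to $\log\det\Sigma$, and it adds noise of variance $\widetilde O(t_k^2)$ to the regression. So the usual determinant potential controls both the total noise and the total bonus.

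**Lemma 3.1.** For any observed trajectories, $\sum_{k\le K}\min\{1,\ t_k\min\{t_k,\alpha\}\}\le d(L-1)$.

**High probability events.** Let $\Omega_k$ be the event that $(\theta_k-\theta^\star)^\top\Sigma_k(\theta_k-\theta^\star)\le\beta^2$. Steps 3 and 4 can be applied to any trajectory, and we define the *influence* of that trajectory as
$$G=\sum_{h\le\tau}w_hx_h\bigl(y_h-\langle x_h,\theta^\star\rangle\bigr).$$
The stopping rule limits the influence of every trajectory, whether honest or not.

**Lemma 3.2.** On $\Omega_k$, every trajectory has $\|G\|_k\le33\alpha L$.

The next lemma bounds the regret of one episode, and shows that the second test in step 4 is unlikely to discard honest data. Write $\sigma_h=\sigma_{s_h,a_h}(V_{h+1})$.

**Lemma 3.3.** On $\Omega_k$, the nominal trajectory of episode $k$ satisfies the following.

1. $V_1^\star(s_{\rm init})-V_1^{\pi_k}(s_{\rm init})\le3\,\mathbb E_k\min\{1,\beta\bar u_H\}$.
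2. With conditional probability at least $1-3e^{-L}$, we have $\sum_{h\le H}\sigma_h^2\le25L$, and either $\tau=H$ or $\beta\bar u_\tau>1$.

By Lemma 3.2, all corrupted episodes together move the estimate by $O(\alpha CL)=O(\sqrt dL)$. This is within the radius already needed for the noise.

**Lemma 3.4.** With probability at least $1-\delta/2$, both $\Omega_k$ and the event in Lemma 3.3(2) hold for every admissible $k$.

**Regret analysis.** By these lemmas, $R_m=O\bigl(C+L+\sum_{k\le m}\min\{1,\beta t_k\}\bigr)$. Episodes with $t_k\le\alpha$ produce the term $d\sqrt m$, and the others produce the term $d(C+\sqrt d)$. Appendix A.1 gives the details.

## 4 Quantile-based Confidence Bounds

Viewing a tabular MDP as a linear mixture would give $d=S^2A$. To get the optimal rate we treat each state-action pair separately. Set
$$D=\max\{C,S\},\qquad\kappa=100DL.$$

For every pair $z$ and every *level* $n\in\{1,2,4,\dots,2^{\lceil\log_2H\rceil}\}$ we keep a list, the *stream* $(z,n)$. Each episode appends its first $n$ observed outcomes at $z$, or all of them if there are fewer. Low levels limit what a corrupted episode can insert, while high levels exploit pairs that are visited often.

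A stream is *active* if it has at least $\kappa n$ entries. We then use its first $N$ entries, where $N$ is the largest number of the form $\kappa n2^j$ not exceeding its length. For a function $f$ of the outcome we compute two statistics.

- Cut the entries into consecutive *blocks* of length $n$ and average $f$ in each. Drop the $2D$ largest and $2D$ smallest averages, and let $\mathrm{TM}(f)$ be the mean of the rest.
- Cut the entries into $\kappa$ consecutive *groups* of length $\ell=N/\kappa$. Let $\mathrm{QM}(f)$ be the $3D$-th largest group average.

The first statistic is accurate. The second overestimates by an amount proportional to the unknown standard deviation, so a small multiple of it serves as a bonus. Define
$$\omega=4\sqrt{\frac LN}+\frac{10D\sqrt{nL}}N,\qquad\eta=2\omega\sqrt\ell,\qquad U_{z,n}(f)=(1-\eta)\mathrm{TM}(f)+\eta\,\mathrm{QM}(f)+\frac{61}\ell .$$
Since $N\ge\kappa n$, we have $\eta\le0.8/\sqrt D+0.2/\sqrt L\le1$. Therefore $U_{z,n}$ is monotone in $f$.

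**Algorithm 2: Value iteration with trimmed means and quantiles**

For $k=1,\dots,K$:

1. Let $U_z$ be the minimum of $U_{z,n}$ over the active streams of $z$, or $+\infty$ if there are none.
2. Set $V_{H+1}=0$. For $h=H,\dots,1$, with $f(r,s')=r+V_{h+1}(s')$, set $V_h(s)=\min\{1,\max_aU_{s,a}(f)\}$ and let $\pi_k$ choose a maximizing action.
3. Play $\pi_k$ and append the observed outcomes to the streams.

### 4.1 Analysis

**High probability events.** In this section, $\Omega_k$ is the event that the following holds at the start of episode $k$, for every active stream $(z,n)$, every $h$ and every $[0,1]$-valued function $g$ of the next state:
$$U_{z,n}(f_h^\star)\ge P_zf_h^\star,\tag{1}$$
$$U_{z,n}(f_h^\star+g)-P_z(f_h^\star+g)\le c_0L\left[\sigma_z(f_h^\star)\Bigl(\frac1{\sqrt N}+\frac{D\sqrt n}N\Bigr)+\sigma_z(g)\sqrt{\frac DN}+\frac{DL}N\right].\tag{2}$$
Here $c_0$ is an absolute constant. Note that the term $\sigma_z(f_h^\star)/\sqrt N$ is multiplied by neither $C$ nor $S$.

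**Lemma 4.1.** With probability at least $1-\delta/2$, $\Omega_k$ holds for every admissible $k$.

**Regret analysis.** Consider the nominal trajectory of episode $k$. Assign its $i$-th visit to $z$ to the stream $(z,n)$ with $n/2<i\le n$. Let $\zeta$ be the first step assigned to a stream that was inactive at the start of the episode, and let $\zeta=H+1$ if there is none. The episode is *cut* if $\zeta\le H$. Let $\Phi_k$ be the sum of $n/N$ over the distinct streams to which steps $h<\zeta$ are assigned.

**Lemma 4.2.** If $m$ is admissible, then $O(SADL^2)$ of the first $m$ episodes are cut, and $\sum_{k\le m}\Phi_k\le SAL^2$.

**Lemma 4.3.** Let $\bar\Phi_k=\mathbb E_k\Phi_k$, and let $p_k$ be the conditional probability that episode $k$ is cut. On $\Omega_k$,
$$V_1^\star(s_{\rm init})-V_1^{\pi_k}(s_{\rm init})=O\Bigl(L\sqrt{\bar\Phi_k}+DL^2\bar\Phi_k+p_k+DL/K\Bigr).$$

The delicate term in (2) is $\sigma_z(f_h^\star)D\sqrt n/N$. Applying Cauchy–Schwarz to it over the whole run would give regret $\sqrt{SADK}$. We instead apply it within each episode, where the total variance is $O(L)$ with high probability, and this keeps the dependence on $D$ additive. Summing Lemma 4.3 then gives Theorem 2.2 (Appendix A.2).

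## 5 Unknown Corruption Level

Corollary 2.3 follows from the model selection scheme of Wei et al. (2022), of which we give a self-contained version. Assume $K\ge2$, let $J=\lceil\log_2K\rceil$, and use confidence $\delta'=\delta/(2(J+1)^2)$ throughout, including in $L$.

When run with a budget $q\ge q_{\min}$, both algorithms guarantee $R_m\le\gamma_1\sqrt m+\gamma_2q$ for admissible $m$. Up to logarithms, $(\gamma_1,\gamma_2,q_{\min})$ is $(d,d,\sqrt d)$ for Algorithm 1 and $(\sqrt{SA},SA,S)$ for Algorithm 2. We may assume $\gamma_2\ge\gamma_1\ge\sqrt L$. Let
$$q_0=\bigl\lceil\max\{q_{\min},L,\gamma_1\sqrt K/\gamma_2\}\bigr\rceil,\qquad\mu_j=2^{-j-1}\ \ (0\le j<J),\qquad\mu_J=2^{-J}.$$

Stage $i=0,1,\dots$ sets $q=2^iq_0$ and starts fresh copies $0,\dots,J$ of the algorithm, each with budget $3q$. Every episode is given to one copy, with copy $j$ chosen with probability $\mu_j$. Observed returns are clipped to $[0,1]$. Let $F_j$ be the sum of the returns of copy $j$, divided by $\mu_j$. The stage ends as soon as some $j,l$ satisfy
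$$|F_j-F_l|>e_j+e_l,\qquad\text{where }e_j=10\bigl(\gamma_1\sqrt{\mu_jK}+\gamma_2q\bigr)/\mu_j.$$
Rarely chosen copies receive few corrupted episodes, so they expose any frequently chosen copy that has been misled. The proof is in Appendix A.3.

## Appendix A: Proofs

In all martingale arguments, the nominal steps of an episode are revealed one at a time, and the adversary's choice is revealed afterwards.

### A.1 Proofs for Section 3.1

**Proof of Lemma 3.1.** Let
$$\rho_k=\operatorname{tr}\bigl(\Sigma_k^{-1}(\Sigma_{k+1}-\Sigma_k)\bigr)=\sum_{h\le\tau}\min\{\bar u_h,\alpha\}u_h .$$
This is an upper Riemann sum, so
$$\rho_k\ge\int_0^{t_k}\min\{x,\alpha\}\,dx\ge\tfrac12t_k\min\{t_k,\alpha\}.$$
Since $\det(I+M)\ge1+\operatorname{tr}M$ for positive semidefinite $M$, we have $\det\Sigma_{k+1}\ge(1+\rho_k)\det\Sigma_k$.

Next, $\|x_h\|_2\le1$ and $\|x_h\|_2\le u_h\sqrt{\operatorname{tr}\Sigma_k}$, so $w_h\|x_h\|_2^2\le\sqrt{\operatorname{tr}\Sigma_k}$. Hence $\sqrt{\operatorname{tr}\Sigma_{k+1}}\le\sqrt{\operatorname{tr}\Sigma_k}+H$. By the AM–GM inequality,
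$$\frac{\det\Sigma_{K+1}}{\det\Sigma_1}\le\Bigl(\frac{B^2\operatorname{tr}\Sigma_{K+1}}d\Bigr)^d\le(1+KHB)^{2d}.$$
Using $\min\{1,2\rho\}\le4\log(1+\rho)$, the sum in the lemma is at most $8d\log(1+KHB)\le d(L-1)$. ∎

**Proof of Lemma 3.2.** Write
$$G=\sum_{h<\tau}w_hx_h\bigl(y_h-\langle x_h,\theta_k\rangle\bigr)+\sum_{h<\tau}w_hx_h\langle x_h,\theta_k-\theta^\star\rangle+w_\tau x_\tau\bigl(y_\tau-\langle x_\tau,\theta^\star\rangle\bigr).$$
Neither stopping condition held before step $\tau$, and $\|w_hx_h\|_k\le\alpha$ for every $h$. So the first term has norm at most $31\alpha L$, and on $\Omega_k$ the second has norm at most $\alpha\beta\bar u_{\tau-1}\le\alpha$. The third has norm at most $\alpha$, because $y_\tau$ and $\langle x_\tau,\theta^\star\rangle$ both lie in $[0,1]$. ∎

**Proof of Lemma 3.3.** On $\Omega_k$, for all $z$ and $h$,
$$\min\{1,r(z)+P_zV_{h+1}\}\le Q_h(z)\le r(z)+P_zV_{h+1}+2\beta\|\phi_{V_{h+1}}(z)\|_k.\tag{3}$$
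The left inequality and backward induction give $V_h\ge V_h^\star$.

(1) Let $\zeta$ be the first $h$ with $\beta\bar u_h>1$, or $H+1$ if there is none. The event $h<\zeta$ is determined by $s_1,\dots,s_h$. Telescoping up to $\zeta$ and using the right inequality in (3),
$$V_1(s_{\rm init})\le\mathbb E_k\Bigl[\sum_{h<\zeta}r(s_h,a_h)+2\beta\bar u_{\zeta-1}+\mathbb I\{\zeta\le H\}\Bigr].$$
The rewards contribute at most $V_1^{\pi_k}(s_{\rm init})$. Each of $\beta\bar u_{\zeta-1}$ and $\mathbb I\{\zeta\le H\}$ is at most $\min\{1,\beta\bar u_H\}$.

(2) By the left inequality in (3), $V_h(s_h)$ is a supermartingale in $[0,1]$. Lemma C.2 gives $\sum_h\sigma_h^2\le25L$, except with probability $e^{-L}$.

The vectors $w_hx_h(y_h-\langle x_h,\theta^\star\rangle)$ are martingale differences. Their norms are at most $\alpha$, and their conditional second moments are at most $\alpha^2\sigma_h^2$. By Lemma C.3 with $v=25\alpha^2L$, all their partial sums have norm at most $30\alpha L$, except with further probability $2e^{-L}$.

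Suppose $\beta\bar u_\tau\le1$. Replacing $\theta^\star$ by $\theta_k$ changes the partial sum at $\tau$ by at most $\alpha\beta\bar u_\tau\le\alpha$. So neither stopping condition holds at $\tau$, which forces $\tau=H$. ∎

**Proof of Lemma 3.4.** Let $G_k$ and $G_k^\circ$ be the influences of the observed and nominal trajectories. Let $t_k^\circ$ be the value of $\bar u_\tau$ on the nominal trajectory.

Over all nominal steps of all episodes, the vectors $\mathbb I\{h\le\tau\}w_hx_h(y_h-\langle x_h,\theta^\star\rangle)$ are martingale differences, since $\mathbb I\{h\le\tau\}$, $w_h$ and $x_h$ are determined before $y_h$ is drawn. Apply Lemma C.3 to them with the nonincreasing norms $\|\cdot\|_k$, $c=1$ and $v=25dL^2$. Also require the event of Lemma 3.3(2) in every episode where $\Omega_k$ holds. The total failure probability is at most $(3K+2)e^{-L}\le\delta/2$.

We now argue by induction. The event $\Omega_1$ holds because $\|\theta^\star\|_2\le B$. Suppose that $\Omega_1,\dots,\Omega_k$ hold and $k$ is admissible. The conditional second moments through episode $k$ sum to at most
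$$25L\sum_{j\le k}\min\{t_j^\circ,\alpha\}^2\le25L\bigl(d(L-1)+C\alpha^2\bigr)\le25dL^2.$$
Here we used Lemma 3.1 for the uncorrupted episodes, where $t_j^\circ=t_j$, and $C\alpha\le\sqrt d$ for the others. Therefore $\|\sum_{j\le k}G_j^\circ\|_k\le30\sqrt dL^{3/2}$.

By Lemma 3.2, $\|G_j-G_j^\circ\|_j\le66\alpha L$ in a corrupted episode, and the difference vanishes in an uncorrupted one. Since $\Sigma_{k+1}(\theta_{k+1}-\theta^\star)=\sum_{j\le k}G_j-\Sigma_1\theta^\star$,
$$\|\Sigma_{k+1}(\theta_{k+1}-\theta^\star)\|_{k+1}\le30\sqrt dL^{3/2}+66\alpha CL+1\le\beta.$$
This is $\Omega_{k+1}$. ∎

**Proof of Theorem 2.1.** By Lemma 3.4, every uncorrupted episode $k\le m$ has $\min\{1,\beta\bar u_H\}=\beta t_k'$, where $t'_k=\min\{t_k,1/\beta\}$. Lemma 3.3(1) and Lemma C.1(b) give, with total probability at least $1-\delta$,
$$R_m\le6\Bigl(C+\beta\sum_{k\le m}t_k'\Bigr)+12L.$$
Since $t_k'\le1$, Lemma 3.1 implies $\sum_kt_k'\min\{t_k',\alpha\}\le dL$. The terms with $t_k'\le\alpha$ sum to at most $\sqrt{mdL}$ by Cauchy–Schwarz. The others sum to at most $dL/\alpha$. Substituting $\beta$ and $1/\alpha=\max\{1,C/\sqrt d\}$ completes the proof. ∎

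### A.2 Proofs for Section 4.1

**Proof of Lemma 4.1.** Let $T=KH$. Define the *nominal stream* $(z,n)$ like the stream itself, but from the nominal trajectories. Whether an outcome enters it is decided before that outcome is drawn. After padding with fresh draws, it is therefore an i.i.d. sequence $Y_1,\dots,Y_{2T}$ with law $P_z$. For $I\subseteq[2T]$ write
$$\operatorname{dev}_I(f)=\sum_{i\in I}\bigl(f(Y_i)-P_zf\bigr).$$

*Step 1: three events.* We require the following for every stream and every $h$.

- **(E1)** For all $j\le2T$, $|\operatorname{dev}_{[j]}(f_h^\star)|\le\sigma_z(f_h^\star)\sqrt{2jL}+L$.
- **(E2)** If $I$ is a union of at most $7D$ intervals, and $f$ is $f_h^\star$ or a $[0,1]$-valued function of the next state, then $|\operatorname{dev}_I(f)|\le2\sigma_z(f)\sqrt{|I|DL}+4DL$.
- **(E3)** Among any $4L$ adjacent intervals of a common length $\ell$, some interval $I$ has $\operatorname{dev}_I(f_h^\star)\ge\sigma_z(f_h^\star)\sqrt\ell/2-60$.

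The number of streams, $H$ and $2T+1$ are each at most $\Lambda$, and $e^{-L}\le\Lambda^{-10}$. By Lemma C.4(a), (E1) fails with probability at most $2\Lambda^{-7}$. By Lemma C.4(b) and $(3/4)^{4L}\le e^{-L}$, (E3) fails with probability at most $\Lambda^{-6}$.

For (E2), first restrict the functions of the next state to a grid of spacing $1/(2T)$. There are at most $\Lambda^D$ such functions and at most $\Lambda^{14D}$ sets $I$. Lemma C.4(a) with $x=2DL$ gives the bound with additive term $2DL$, except with probability $4\Lambda^{-4}$. Rounding a function to the grid changes $\operatorname{dev}_I$ by at most 1 and $\sigma_z$ by at most $1/(4T)$. This adds at most $1+\sqrt{DL}\le2DL$.

The three failure probabilities sum to at most $\delta/2$. The rest of the proof is deterministic.

*Step 2: clean pieces.* Fix an active stream at the start of an admissible episode. Call a run of consecutive entries *clean* if they all come from uncorrupted episodes and are also consecutive in the nominal stream.

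A corrupted episode replaces a segment of at most $n$ entries by another such segment. So when the first $N$ entries are cut into consecutive pieces of length at least $n$, at most $2D$ pieces are not clean. The clean pieces correspond to disjoint intervals inside $[N+Dn]\subseteq[2T]$.

Write $f=f_h^\star+g$, $\sigma_\star=\sigma_z(f_h^\star)$ and $\sigma_g=\sigma_z(g)$.

*Step 3: the trimmed mean.* Let $M=N/n$, and let $X_1\le\dots\le X_M$ be the sorted block averages. Choose $M-2D$ clean blocks, with sorted averages $X_i'$. For $2D<i\le M-2D$ we have $X'_{i-2D}\le X_i\le X_i'$. Thus $\mathrm{TM}(f)$ lies between two averages, each taken over some $M-4D$ clean blocks.

Let $I$ be the set of nominal positions of any $M-4D$ clean blocks, so that $|I|=N-4Dn\ge N/2$. Each gap in $I$ is caused by an omitted block or a corrupted episode, so there are at most $5D$ gaps. Hence both $I$ and $I'=[N+Dn]\setminus I$ are unions of at most $7D$ intervals, and $|I'|=5Dn$. Applying (E1) to $[N+Dn]$ and (E2) to $I'$ gives
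$$|\operatorname{dev}_I(f_h^\star)|\le\sigma_\star\bigl(2\sqrt{NL}+5D\sqrt{nL}\bigr)+5DL.$$
Divide by $|I|$, and apply (E2) to $I$ and $g$. We obtain
$$\mathrm{TM}(f_h^\star)\ge P_zf_h^\star-\omega\sigma_\star-\frac{10DL}N,\qquad\mathrm{TM}(f)\le P_zf+\omega\sigma_\star+3\sigma_g\sqrt{\frac{DL}N}+\frac{18DL}N.\tag{4}$$

*Step 4: the quantile.* Split the $\kappa$ groups into $25D$ stretches of $4L$ consecutive groups. At least $23D$ stretches are clean, and each of these contains a group as in (E3). For the other direction, at least $D$ of the top $3D$ groups are clean, and we apply (E2) to the union of $D$ of them. This gives
$$\mathrm{QM}(f_h^\star)\ge P_zf_h^\star+\frac{\sigma_\star}{2\sqrt\ell}-\frac{60}\ell,\qquad\mathrm{QM}(f)\le P_zf+2(\sigma_\star+\sigma_g)\sqrt{\frac L\ell}+\frac{8L}\ell.\tag{5}$$

Since $\eta/(2\sqrt\ell)=\omega$ and $10DL/N\le1/\ell$, the lower bounds in (4) and (5) give (1). Since $2\eta\sqrt{L/\ell}=4\omega\sqrt L$, $\eta\le1$ and $1/\ell=100DL/N$, the upper bounds give (2). ∎

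**Proof of Lemma 4.2.** There are at most $SAL$ streams. If an uncorrupted episode has a step assigned to $(z,n)$, it adds more than $n/2$ entries to that stream. This can happen at most $2\kappa$ times while the stream is inactive. So at most $C+2\kappa SAL$ episodes are cut.

While a stream uses a given value of $N$, its length lies in $[N,2N)$. So at most $2N/n$ uncorrupted episodes contribute the term $n/N$ for that value. There are at most $\log_2(KH)$ values of $N$. Corrupted episodes contribute at most $C/\kappa\le1$ per stream. The total per stream is at most $2\log_2(KH)+1\le L$. ∎

**Proof of Lemma 4.3.** Monotonicity, (1) and backward induction show that $\Delta_h=V_h-V_h^\star$ takes values in $[0,1]$. Write $z_h=(s_h,a_h)$. For $h<\zeta$, let $\epsilon_h$ be the right side of (2) for the stream assigned to step $h$, with $g=\Delta_{h+1}$. Then
$$V_h(s_h)\le P_{z_h}(f_h^\star+\Delta_{h+1})+\epsilon_h.\tag{6}$$
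Let $E=\mathbb E_k\sum_{h<\zeta}\epsilon_h$. The event $h<\zeta$ is determined before the outcome of step $h$. Telescoping (6) therefore gives $V_1(s_{\rm init})-V_1^{\pi_k}(s_{\rm init})\le E+p_k$, and it remains to bound $E$.

Since $V_h^\star(s_h)\ge P_{z_h}f_h^\star$, inequality (6) implies $\Delta_h(s_h)-P_{z_h}\Delta_{h+1}\le\epsilon_h$. Consequently
$$\sigma_{z_h}(\Delta_{h+1})^2\le P_{z_h}\Delta_{h+1}^2-\Delta_h(s_h)^2+2\epsilon_h.$$
Summing over $h<\zeta$ and using $\Delta_{H+1}=0$,
$$\mathbb E_k\sum_{h<\zeta}\sigma_{z_h}(\Delta_{h+1})^2\le p_k+2E.$$

Let $W=\sum_{h\le H}\sigma_{z_h}(f_h^\star)^2$. The process $\sum_{j<h}r_j+V_h^\star(s_h)$ is a supermartingale in $[0,2]$. By Lemma C.2, $\mathbb E_kW\le4$, and $W\le100L$ except with probability $e^{-L}$. Both $W$ and $\Phi_k$ are always at most $H$, so
$$\mathbb E_k\bigl[\sqrt W\,\Phi_k\bigr]\le10\sqrt L\,\bar\Phi_k+1/K.$$

Let $n_h$ and $N_h$ be the parameters of the stream assigned to step $h$. At most $n$ steps of the episode are assigned to a stream of level $n$. By Cauchy–Schwarz within each stream,
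$$\sum_{h<\zeta}\frac1{N_h}\le\Phi_k,\qquad\sum_{h<\zeta}\frac{\sigma_{z_h}(f_h^\star)\sqrt{n_h}}{N_h}\le\sqrt W\,\Phi_k.$$
Summing (2) and applying Cauchy–Schwarz to the two remaining standard deviation terms,
$$E\le c_0L\Bigl[2\sqrt{\bar\Phi_k}+D\bigl(10\sqrt L\,\bar\Phi_k+1/K\bigr)+\sqrt{D\bar\Phi_k(p_k+2E)}+DL\bar\Phi_k\Bigr].$$
Finally, $c_0L\sqrt{D\bar\Phi_k(p_k+2E)}\le(p_k+2E)/4+c_0^2DL^2\bar\Phi_k$. Rearranging proves the lemma. ∎

**Proof of Theorem 2.2.** We always have $\Phi_k\le SAL/\kappa\le SA$. By Lemma C.1(b) and Lemma 4.2, except with probability $2e^{-L}$, every admissible $m$ satisfies
$$\sum_{k\le m}\bar\Phi_k=O(SAL^2),\qquad\sum_{k\le m}p_k=O(SADL^2).$$
On the event of Lemma 4.1, sum Lemma 4.3 over $k\le m$ and use $\sum_k\sqrt{\bar\Phi_k}\le\sqrt{m\sum_k\bar\Phi_k}$. ∎

### A.3 Proof of Corollary 2.3

Write $v=V_1^\star(s_{\rm init})$. After $t$ episodes of a stage, let $m_j$, $C_j$ and $R^{(j)}$ be the number of episodes, the number of corrupted episodes and the regret of copy $j$. The adversary commits before the copy is drawn, so Lemma C.1(b) gives
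$$m_j\le2\mu_jK+L,\qquad C_j\le2\mu_jC+L.$$
In each episode consider the variable
$$\mathbb I\{\text{copy }j\text{ is drawn}\}\bigl(\text{nominal return}+v-V_1^{\pi_k}(s_{\rm init})\bigr)-\mu_jv.$$
It has conditional mean zero, magnitude at most 2 and conditional variance at most $4\mu_j$. By Lemma C.1(a),
$$\bigl|\mu_j(tv-F_j)-R^{(j)}\bigr|\le C_j+4\sqrt{\mu_jKL}+2L.\tag{7}$$
With probability at least $1-\delta$, these bounds and the guarantees of all copies hold throughout the first $J+1$ stages.

Call copy $j$ *safe* if $\mu_jC\le q$. A safe copy has $C_j\le3q$, so $R^{(j)}\le2\gamma_1\sqrt{\mu_jK}+4\gamma_2q$. By (7), it also has $|F_j-tv|\le e_j$. If $q\ge C$, all copies are safe and the test never ends the stage. So there are at most $J+1$ stages, each with $q\le\max\{q_0,2C\}$.

Fix a stage and let $l$ be its smallest safe index, which exists because $\mu_JC\le1$. All copies $j\ge l$ are safe. If $l>0$ then $\mu_l>q/(2C)$, and since $q\ge\gamma_1\sqrt K/\gamma_2$,
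$$e_l=O\bigl(\gamma_1\sqrt{KC/q}+\gamma_2C\bigr)=O\bigl(\gamma_1\sqrt K+\gamma_2C\bigr).$$
Before the last episode of the stage, every $j<l$ has $F_j\ge tv-e_j-2e_l$. By (7), its regret in the stage is at most
$$\mu_je_j+2e_l+C+4\sqrt{KL}+2L+1.$$
Thus every copy in every stage has regret $O(\gamma_1\sqrt K+\gamma_2(q_{\min}+L+C))$. Summing over at most $(J+1)^2$ copies proves the corollary. ∎

## Appendix B: Lower Bound

**Proof of Theorem 2.4.** We construct instances $0,1,\dots,n$, with $n\ge4$, in which every policy selects one of $n$ arms. In instance 0 all arms return 0. Instance $j$ differs only in that arm $j$ returns 1.

*Linear mixture case.* Take $n=d-1$ actions and the states $s_{\rm init}$, win and sink. Only win gives a reward, equal to 1. Action $j$ leads from $s_{\rm init}$ to win with probability $\theta_j$, and to sink with probability $\theta_0-\theta_j$. Both other states lead to sink with probability $\theta_0=1$. Instance $j$ has $\theta_j=1$ and all other arm parameters zero. Dividing the features by $\sqrt2$ and multiplying $\theta$ by $\sqrt2$ satisfies Definition 1 with $B=2$.

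*Tabular case.* Take a deterministic binary tree of depth $\lfloor\log_2S\rfloor-1$ rooted at $s_{\rm init}$. The leaves and all unused states lead to a sink. The arms are the leaf-action pairs, so $n\ge SA/4$.

In instance $j$, the adversary corrupts the first $C$ episodes that select arm $j$, showing the trajectory of instance 0 instead. Let $K'=\min\{K,\lfloor nC/2\rfloor\}$. In instance 0, some arm $j$ is selected at most $K'/n$ times in expectation during the first $K'$ episodes. By Markov's inequality, with probability at least $1/2$ it is selected at most $2K'/n\le\min\{C,K'/2\}$ times.

On that event the learner behaves identically in instance $j$, where her regret is at least $K'/2$. Hence $\mathbb ER_K\ge K'/4\ge\min\{K,nC\}/12$. ∎

## Appendix C: Concentration Inequalities

**Lemma C.1 (Freedman).** Let $X_t$ be martingale differences with $|X_t|\le c$, and let $W_t$ be the sum of their first $t$ conditional variances. For fixed $\lambda\in(0,1/c]$, with probability at least $1-e^{-L}$, we have $\sum_{i\le t}X_i\le\lambda W_t+L/\lambda$ for all $t$. Consequently, each inequality below holds with probability at least $1-e^{-L}$.

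- **(a)** For fixed $v>0$, $\sum_{i\le t}X_i\le2\sqrt{vL}+cL$ for all $t$ with $W_t\le v$.
- **(b)** For adapted $Z_t\in[0,c]$ with conditional means $\bar Z_t$, and for all $t$,
$$\sum_{i\le t}\bar Z_i\le2\sum_{i\le t}Z_i+4cL,\qquad\sum_{i\le t}Z_i\le2\sum_{i\le t}\bar Z_i+cL.$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\lambda\sum_{i\le t}X_i-\lambda^2W_t)$ is a supermartingale. Apply Ville's inequality. For (a), take $\lambda=\min\{1/c,\sqrt{L/v}\}$. For (b), bound the conditional variances by $c\bar Z_i$ and take $\lambda=1/(2c)$ and $\lambda=1/c$ respectively. ∎

**Lemma C.2.** Let $Z_1,\dots,Z_{H+1}$ be a supermartingale in $[0,1]$, and let $W$ be the sum of the conditional variances of its increments. Then $\mathbb EW\le1$ and $\mathbb P(W>25L)\le e^{-L}$.

*Proof.* The process $X_h=1-Z_h$ is a nonnegative submartingale. Therefore
$$W\le\sum_h\bigl(\mathbb E[X_{h+1}^2\mid\mathcal F_h]-X_h^2\bigr)\le1+\sum_h\bigl(\mathbb E[X_{h+1}^2\mid\mathcal F_h]-X_{h+1}^2\bigr).$$
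The last sum is a martingale, which gives $\mathbb EW\le1$. Its conditional variances total at most $4W$, because squaring is 2-Lipschitz on $[0,1]$. Lemma C.1 with $\lambda=1/8$ gives $W\le1+W/2+8L$. ∎

**Lemma C.3.** Let $X_t\in\mathbb R^d$ be martingale differences. Let $\|\cdot\|_t$ be predictable inner-product norms, nonincreasing in $t$, with $\|X_t\|_t\le c$. Fix $v>0$. With probability at least $1-2e^{-L}$,
$$\Bigl\|\sum_{i\le t}X_i\Bigr\|_t\le5\bigl(\sqrt{vL}+cL\bigr)\quad\text{for all }t\text{ with }\sum_{i\le t}\mathbb E\bigl[\|X_i\|_i^2\mid\mathcal F_{i-1}\bigr]\le v.$$

*Proof.* Let $b=\sqrt{vL}+cL$ and $Z_t=\sum_{i\le t}X_i$. Since the norms are nonincreasing,
$$\|Z_t\|_t^2\le2\sum_{i\le t}\langle Z_{i-1},X_i\rangle_i+\sum_{i\le t}\|X_i\|_i^2.$$
Consider only times $t$ satisfying the variance condition. By Lemma C.1(a), the martingale differences $\langle Z_{i-1},X_i\rangle_i\,\mathbb I\{\|Z_{i-1}\|_i\le5b\}$ sum to at most $10b^2$. By Lemma C.1(b), $\sum_{i\le t}\|X_i\|_i^2\le2v+c^2L\le2b^2$. By induction on $t$, all the indicators equal 1 and $\|Z_t\|_t^2\le22b^2$. ∎

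**Lemma C.4.** Let $Z$ be a sum of $\ell$ i.i.d. centered variables, each with variance $\sigma^2$ and magnitude at most 2.

- **(a)** $\mathbb P(|Z|>\sigma\sqrt{2\ell x}+x)\le2e^{-x}$ for all $x>0$.
- **(b)** $\mathbb P(Z\ge\sigma\sqrt\ell/2-60)\ge1/4$.

*Proof.* Part (a) is Bernstein's inequality. For (b), suppose first that $\sigma\sqrt\ell\ge40$. By the Berry–Esseen theorem, the distribution function of $Z/(\sigma\sqrt\ell)$ is within $2/(\sigma\sqrt\ell)\le0.05$ of the standard normal one. A standard normal variable exceeds $1/2$ with probability above $0.3$, which gives the claim. If instead $\sigma\sqrt\ell<40$, the threshold is at most $-\sigma\sqrt\ell$, and Cantelli's inequality gives probability at least $1/2$. ∎
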